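\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mrd}{\mathrm d}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Computational Complexity of the Nonparametric MLE\\ under Laplace and Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric maximum likelihood estimator (NPMLE) of a mixing distribution solves a convex program, but the grids on which it is computed grow exponentially with the dimension $d$.
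We determine the cost of computing it from $n$ observations when $d$ is unrestricted.
Under Gaussian noise, the log-likelihood can be maximized to within one unit in randomized time $n^{O(\log\log n)}\poly(d)$, and this exponent is optimal under the exponential time hypothesis (ETH).
Under Laplace noise with local privacy budget $\epsilon$, the same task is NP-hard, although the atoms lie on a known finite grid.
An error of $\Delta$ per observation is attainable in time $\exp\{O(\min(\epsilon,\log(n/\Delta))^2/\Delta)\}$ times a polynomial.
Under Gap-ETH, this is optimal for every fixed $\epsilon$ and for every small fixed $\Delta$.
The Laplace problem remains hard on data drawn from the model.
For fixed $\epsilon$, the NPMLE estimates the density of the releases with Kullback--Leibler risk $O(n^{-1/2})$ uniformly in $d$, but unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm outputs a mixing distribution that attains any polynomial rate.
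\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Motivation.}
When each of $n$ individuals adds independent noise to a record before releasing it, the analyst sees a sample from a location mixture.
The nonparametric maximum likelihood estimator (NPMLE)~\cite{KW,Lindsay} estimates the distribution of the records without tuning parameters.
It is used with Laplace noise in local differential privacy and with Gaussian noise in empirical Bayes.
The log-likelihood is concave in the mixing distribution, so the computational difficulty lies in deciding where to put the atoms.

Xiong, Ju and Rao~\cite{XJR} removed this difficulty for scalar records under Laplace noise, by proving that the atoms are among the projected observations.
They also identified the obstacle for records with $d$ attributes: the candidates then form a product grid with up to $n^d$ points.
For Gaussian noise no exact candidate grid is available, and approximating grids are again exponential in $d$.
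We ask whether this cost belongs to the estimator or only to the grids.
The answer depends on the noise, and the Gaussian problem turns out to be far easier than the Laplace problem.

\paragraph{Our contributions.}
Let $\Delta$ be the permitted error in the average log-likelihood, so that $\Delta=1/n$ maximizes the likelihood up to a factor $e$.
We prove the following matching bounds for arbitrary $d$, with polynomial factors omitted.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\hline
Noise & Tolerance & Time & Lower bound & Theorems\\
\hline
Gaussian & $\Delta=1/n$ & $n^{\Theta(\log\log n)}$ & ETH & \ref{thm:gauss-upper}, \ref{thm:gauss-lower}\\
Laplace, fixed $\epsilon$ & $\Delta\to0$ & $e^{\Theta(\epsilon^2/\Delta)}$ & Gap-ETH & \ref{thm:lap-upper}, \ref{thm:lap-lower}\\
Laplace, any $\epsilon$ & small fixed $\Delta$ & $n^{\Theta((\log n)/\Delta)}$ & Gap-ETH & \ref{thm:lap-upper}, \ref{thm:lap-lower}\\
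\hline
\end{tabular}
\end{center}
Thus the Gaussian NPMLE is computable in almost polynomial time in every dimension, but under ETH not in polynomial time.
The Laplace NPMLE has a quasi-polynomial approximation scheme and is NP-hard at tolerance $1/n$, at every privacy level.
Theorem~\ref{thm:average} shows that this hardness does not require adversarial data.
It holds for i.i.d.\ samples from the model, and for every estimator that returns a mixing distribution with a polynomial rate.

Both algorithms find a new atom by reweighting the observations at random and taking a weighted median or mean.
For Gaussian noise, this step halves the distance to the best atom with inverse polynomial probability.
After $O(\log\log n)$ halvings, the remaining search takes place on an analytic manifold of dimension $O(\log n)$.
A median is not stable in this way, and its instability can encode a maximum cut.

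\paragraph{Related work.}
Multivariate NPMLEs are usually computed by convex optimization on a grid or on the data points~\cite{KM,LG,SGS,ZCST}, or by moving particles~\cite{YWR}.
Certified and fast algorithms for one-dimensional mixtures appear in~\cite{PS,Zhang}, and~\cite{HSW} bounds the number of atoms of the multivariate Gaussian NPMLE.
Maximum likelihood with a prescribed number of Gaussian components is NP-hard~\cite{TD}, but that problem is nonconvex because of the constraint that the NPMLE drops.
We know of no earlier matching bounds for the NPMLE in unrestricted dimension.

The closest algorithmic results concern the mode of a kernel density estimate.
Lee et al.~\cite{LLMPT} and Luo, Musco and Widdershoven~\cite{LMW} use random projections to approximate the mode for Gaussian and other Euclidean radial kernels.
In high dimension their running times are quasi-polynomial at constant accuracy and exponential in a power of the inverse accuracy.
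The second paper proves hardness for the box kernel and asks about the Gaussian kernel.
Corollary~\ref{cor:mode} answers this at inverse polynomial accuracy.
On the privacy side, Ullman and Vadhan~\cite{UV} showed that, if one-way functions exist, no efficient private algorithm produces synthetic data with accurate two-way marginals.
This already gives cryptographic evidence against an efficient Laplace NPMLE.
Theorem~\ref{thm:average} needs only $\mathrm{NP}\ne\mathrm{RP}$.

Several of our tools are borrowed.
The outer loop is the vertex direction method~\cite{Lindsay,ZF}.
Lemma~\ref{lem:mstep} rests on the free-energy identity for EM~\cite{NH}, and the change of measure in Lemma~\ref{lem:reweight} is familiar from the dual Sudakov inequality~\cite{LT}.
Splitting off a few large eigenvalues is a Lyapunov--Schmidt reduction, and a related splitting is used for Ising models in~\cite{KLR}.
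Taylor expansion followed by real algebraic optimization was applied to low-dimensional modes in~\cite{LLMPT}.
The lower bounds use the grouping of vertices from~\cite{LMS}, secret sharing as in zero-knowledge proofs and private circuits~\cite{KPT,ISW}, and Tseitin's parity constraints~\cite{Tseitin}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} defines the problem and reduces it to a search for one atom.
Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:lower} the matching lower bounds.
Section~\ref{sec:average} treats data drawn from the model.
Section~\ref{sec:conclusion} discusses limitations and open questions.
The longer proofs are in the appendices.

\section{Model and preliminaries}\label{sec:prelim}

The releases are $X_i=\theta_i+Z_i\in\R^d$ for $i=1,\dots,n$, where $n\ge3$.
The records $\theta_i$ are i.i.d.\ from $g_0\in\mathcal P(\Theta)$, and given $\theta_i=\theta$ the release has density proportional to $e^{-\rho(x,\theta)}$.
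We write $\|\cdot\|$ for the Euclidean norm and consider two models.
\begin{itemize}
\item \emph{Laplace noise.} Here $\Theta=[-a,a]^d$ and the coordinates of $Z_i$ are independent $\mathrm{Lap}(0,b)$.
This mechanism is $\epsilon$-locally differentially private with $\epsilon=2ad/b$.
We rescale so that $b=1$, which gives $\rho(x,\theta)=\|x-\theta\|_1$ and $a=\epsilon/(2d)$.
\item \emph{Gaussian noise.} Here $\Theta=\R^d$ and $\rho(x,\theta)=\|x-\theta\|^2/2$.
Any known nonsingular common covariance reduces to this case.
\end{itemize}
Let $m_g$ be the density of a release when the records have law $g$.
Up to an additive constant, the average log-likelihood is
\[
L(g):=\frac1n\sum_{i=1}^n\log\int e^{-\rho(X_i,\theta)}g(\mrd\theta),\qquad L^*:=\sup_{g\in\mathcal P(\Theta)}L(g).
\]

\begin{definition}[Approximate NPMLE]
For $\Delta\in(0,1]$, a $\Delta$-NPMLE is a distribution $g\in\mathcal P(\Theta)$, given as a finite list of atoms and weights, such that $L(g)\ge L^*-\Delta$.
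\end{definition}

Until Section~\ref{sec:average}, the data are arbitrary points with rational coordinates.
In the Laplace model, the projection $\Pi$ onto $\Theta$ satisfies
\begin{equation}\label{eq:projection}
\|x-\theta\|_1=\|x-\Pi x\|_1+\|\Pi x-\theta\|_1,\qquad\theta\in\Theta.
\end{equation}
Projecting the data only shifts $L$ by a constant, so in both models we may assume that $X_i\in\Theta$.

Algorithms and reductions are randomized, and succeed with probability at least $2/3$ unless stated otherwise.
The symbol $\poly$ denotes a polynomial in $n$, $d$, $1/\Delta$ and the input length.
We describe the algorithms in exact arithmetic and discuss rounding in Appendix~\ref{app:alg}.
The lower bounds use the randomized forms of two standard hypotheses.
\emph{ETH}~\cite{IPZ} asserts that, for some $c>0$, 3-SAT on $m$ variables cannot be decided in time $O(2^{cm})$.
\emph{Gap-ETH}~\cite{Dinur,MR} asserts the same for distinguishing satisfiable formulas with $O(m)$ clauses from those in which every assignment violates a fixed positive fraction of the clauses.

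For $g\in\mathcal P(\Theta)$, define the likelihood ratios and the gradient function
\[
r_i(\theta):=\frac{e^{-\rho(X_i,\theta)}}{\int e^{-\rho(X_i,\theta')}g(\mrd\theta')},\qquad D_g(\theta):=\frac1n\sum_{i=1}^nr_i(\theta).
\]
The next lemma is a standard quantitative form of the optimality condition $D_g\le1$.

\begin{lemma}[Gradient function]\label{lem:gradient}
We have $L^*-L(g)\le\log\sup_\theta D_g(\theta)$.
If $D_g(\theta)>1$ and $n^{-1}\sum_ir_i(\theta)^2\le S$, then with $\gamma=(D_g(\theta)-1)/(2S)$,
\[
L\big((1-\gamma)g+\gamma\delta_\theta\big)-L(g)\ge\frac{(D_g(\theta)-1)^2}{4S}.
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $L(g')-L(g)\le\log\int D_g\,\mrd g'$ for every $g'$.
For the second claim, $S\ge D_g(\theta)^2$ implies $\gamma\le1/8$, and $n^{-1}\sum_i(r_i(\theta)-1)^2\le S$.
Apply $\log(1+x)\ge x-x^2$, valid for $x\ge-1/2$, to $x=\gamma(r_i(\theta)-1)$ and average over $i$.
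\end{proof}

A \emph{kernel sum} is a function $D(\theta)=\sum_ic_ie^{-\rho(X_i,\theta)}$ on $\Theta$ with all $c_i>0$.

\begin{proposition}[Reduction to one atom]\label{prop:outer}
A $\Delta$-NPMLE can be found with $O(n\Delta^{-2}\log n)$ calls to a routine that, given a kernel sum $D$, returns $\theta$ with $D(\theta)\ge e^{-\Delta/2}\max D$.
\end{proposition}

\begin{proof}
Start from the empirical distribution, for which $L\ge-\log n$.
Given $g$, call the routine on $D_g$.
If $D_g(\theta)\le e^{\Delta/2}$, then $g$ is a $\Delta$-NPMLE by Lemma~\ref{lem:gradient}.
Otherwise update $g$ as in that lemma with $S=nD_g(\theta)^2$.
This increases $L$ by at least $(1-e^{-\Delta/2})^2/(4n)\ge\Delta^2/(36n)$.
Since $L^*\le0$, the bound on the number of calls follows.
\end{proof}

\section{Support search and computation of the NPMLE}\label{sec:alg}

It remains to maximize a kernel sum.
Throughout this section, $\eta:=\Delta/6$ and $\lambda:=\log(n/\eta)$.

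\subsection{Random reweighting}

In both models $\sqrt{2\rho}$ is a metric.
We first show that only a region of squared diameter $O(\lambda)$ matters, whatever the dimension.

\begin{lemma}[Localization]\label{lem:local}
Let $D_j$ consist of the terms of a kernel sum $D$ with $\rho(X_i,X_j)\le4\lambda$.
Then $\max D_j\ge(1-\eta)\max D$ for some $j$.
For every $j$, the points of $D_j$ together with any one maximizer of $D_j$ have diameter at most $\sqrt{50\lambda}$ in the metric $\sqrt{2\rho}$.
\end{lemma}

\begin{proof}
Let $\theta^*$ maximize $D$.
Since $X_i\in\Theta$, we have $c_i\le D(X_i)\le D(\theta^*)$.
The terms with $\rho(X_i,\theta^*)>\lambda$ therefore contribute at most $\eta D(\theta^*)$ at $\theta^*$.
In particular some $j$ has $\rho(X_j,\theta^*)\le\lambda$, and by the triangle inequality $D_j$ contains every term with $\rho(X_i,\theta^*)\le\lambda$.
The same argument applied to any $D_j$ places each of its maximizers within $\sqrt{2\lambda}$ of one of its points.
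These points have diameter at most $4\sqrt{2\lambda}$.
\end{proof}

Because $D_j\le D$ and $(1-\eta)e^{-\eta}\ge e^{-\Delta/2}$, it suffices to maximize each $D_j$ within a factor $e^{-\eta}$ and keep the best answer.
From now on $D$ denotes one such sum, with its points relabeled $X_1,X_2,\dots$.
We fix a maximizer $\theta^*$, and let $R$ bound the diameter of these points together with $\theta^*$.

Define the probability vectors $p_i^\theta:=c_ie^{-\rho(X_i,\theta)}/D(\theta)$ and $p^*:=p^{\theta^*}$.
For a probability vector $q$, let $\widehat\theta(q)$ minimize $\sum_iq_i\rho(X_i,\theta)$.
Under Gaussian noise it is the weighted mean.
Under Laplace noise it is a coordinatewise weighted median, which we choose in the grid $\mathcal G:=\prod_{j=1}^d\{X_{1j},X_{2j},\dots\}$.

\begin{lemma}[From weights to atoms]\label{lem:mstep}
For every probability vector $q$,
\[
\log D(\theta^*)-\log D(\widehat\theta(q))\le\KL(q\|p^*).
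\]
Under Gaussian noise, we also have $\frac12\|\widehat\theta(q)-\theta^*\|^2\le\KL(q\|p^*)$.
\end{lemma}

\begin{proof}
For every $\theta$,
\[
\KL(q\|p^\theta)=\sum_iq_i\log(q_i/c_i)+\sum_iq_i\rho(X_i,\theta)+\log D(\theta).
\]
Subtracting the identity at $\widehat\theta=\widehat\theta(q)$ from the identity at $\theta^*$ gives
\[
\KL(q\|p^*)\ge\log\frac{D(\theta^*)}{D(\widehat\theta)}+\sum_iq_i\big\{\rho(X_i,\theta^*)-\rho(X_i,\widehat\theta)\big\}.
\]
The first term is nonnegative because $\theta^*$ is a global maximizer, and the second by the definition of $\widehat\theta$.
Under Gaussian noise the second term equals $\frac12\|\widehat\theta-\theta^*\|^2$.
\end{proof}

Taking $q=p^*$ shows that $\theta^*=\widehat\theta(p^*)$ under Gaussian noise, and that we may take $\theta^*\in\mathcal G$ under Laplace noise.

To guess the unknown weights $p^*$, we use a map $\phi$ into a Euclidean space with
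\[
\rho(x,\theta)=\tfrac12\|\phi(x)-\phi(\theta)\|^2 .
\]
Under Gaussian noise $\phi$ is the identity.
Under Laplace noise, let $t_{j1}<t_{j2}<\cdots$ be the observed values of coordinate $j$, and define $\phi$ on $\mathcal G$ by the at most $nd$ coordinates
\[
\phi(\theta)_{jl}:=\sqrt{2(t_{j,l+1}-t_{jl})}\;\mathbf 1\{\theta_j>t_{jl}\}.
\]
Put $y_i:=\phi(X_i)$ and $u^*:=\phi(\theta^*)$.
For any $u$ in the Euclidean space, let $q(u)$ be the probability vector proportional to $c_ie^{-\|y_i-u\|^2/2}$, so that $q(u^*)=p^*$.

\begin{lemma}[Random reweighting]\label{lem:reweight}
Suppose that $\|u-u^*\|\le t$, and let $\xi$ be a standard Gaussian vector. For every $\sigma>0$,
\[
\mathbb P\big\{\KL\big(q(u+\sigma\xi)\,\|\,p^*\big)\le2\sigma^2R^2\big\}\ge\tfrac14e^{-t^2/\sigma^2}.
\]
\end{lemma}

\begin{proof}
The function $\psi(u):=\log\sum_ic_ie^{\langle u,y_i\rangle-\|y_i\|^2/2}$ is convex.
Its Hessian is the covariance of the $y_i$ under $q(u)$, and so has trace at most $R^2$.
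Moreover,
\[
\KL\big(q(u^*+\sigma\xi)\,\|\,p^*\big)=\sigma\langle\xi,\nabla\psi(u^*+\sigma\xi)\rangle-\{\psi(u^*+\sigma\xi)-\psi(u^*)\}.
\]
By Gaussian integration by parts, the first term has mean at most $\sigma^2R^2$.
By Jensen's inequality, the term in braces has nonnegative mean.
Markov's inequality shows that the set $A:=\{z:\KL(q(z)\|p^*)\le2\sigma^2R^2\}$ has probability at least $1/2$ under $Q:=N(u^*,\sigma^2I)$.
With $P:=N(u,\sigma^2I)$, the Cauchy--Schwarz inequality gives
\[
\tfrac14\le Q(A)^2\le P(A)\int\Big(\frac{\mrd Q}{\mrd P}\Big)^2\mrd P\le P(A)\,e^{t^2/\sigma^2}.\qedhere
\]
\end{proof}

The point $u+\sigma\xi$ need not be near $u^*$.
Only the weights it induces must be accurate, which is why the dimension does not appear.

\subsection{Laplace noise}

\begin{theorem}[Computing the Laplace NPMLE]\label{thm:lap-upper}
Let $\Lambda:=\min\{\epsilon,\log(n/\Delta)\}$.
Under Laplace noise, a $\Delta$-NPMLE can be computed in time $\exp(C\Lambda^2/\Delta)\cdot\poly$, where $C$ is a universal constant.
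\end{theorem}

\begin{proof}
The box has $\ell_1$-diameter $\epsilon$, so we may take $R^2=\min\{2\epsilon,50\lambda\}=O(\Lambda)$.
One trial draws $\xi$ and returns the weighted median
\[
\widehat\theta\big(q(y_1+\sigma\xi)\big),\qquad\sigma^2:=\eta/(2R^2).
\]
By Lemma~\ref{lem:reweight} with $t=R$ and Lemma~\ref{lem:mstep}, this point maximizes $D$ within a factor $e^{-\eta}$ with probability at least $\frac14e^{-2R^4/\eta}$.
Keep the best of $O(e^{2R^4/\eta}\lambda)$ independent trials.
By a union bound, all the calls in Proposition~\ref{prop:outer} then succeed with probability at least $2/3$.
\end{proof}

\subsection{Gaussian noise}

Now take $R^2=50\lambda$.
The second part of Lemma~\ref{lem:mstep} lets us repeat the random step at smaller and smaller scales.

\begin{lemma}[Repeated halving]\label{lem:halving}
Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors, and define
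\[
u_0:=X_1,\qquad u_{j+1}:=\widehat\theta\big(q(u_j+2^{-j-2}\xi_j)\big).
\]
Then $\|u_J-\theta^*\|\le2^{-J}R$ with probability at least $(e^{-16R^2}/4)^J$.
\end{lemma}

\begin{proof}
Condition on $u_j$ and suppose that $\|u_j-\theta^*\|\le t:=2^{-j}R$, as holds for $j=0$.
Apply Lemma~\ref{lem:reweight} with $\sigma=2^{-j-2}=t/(4R)$.
With probability at least $e^{-16R^2}/4$ the divergence is at most $t^2/8$.
In that case $\|u_{j+1}-\theta^*\|\le t/2$ by Lemma~\ref{lem:mstep}.
\end{proof}

Each halving costs a factor polynomial in $n/\Delta$, so halving all the way to tolerance $1/n$ would take time $n^{O(\log n)}$.
We stop once the distance is an inverse power of $R$.
At that scale the map $\theta\mapsto\widehat\theta(p^\theta)$ has a nearly constant derivative, which is a covariance matrix of trace at most $R^2$.
The map therefore contracts in all but $O(R^2)$ directions, and only those directions have to be searched.

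\begin{proposition}[Local refinement]\label{prop:refine}
There is a deterministic algorithm with running time $\lambda^{O(\lambda)}\cdot\poly$ that takes a point $u$ in the convex hull of the $X_i$ and, whenever $\|u-\theta^*\|\le2^{-13}R^{-5}$, returns $\theta$ with $D(\theta)\ge e^{-\eta}D(\theta^*)$.
\end{proposition}

The proof is in Appendix~\ref{app:alg}. The two stages together give our main algorithmic result.

\begin{theorem}[Computing the Gaussian NPMLE]\label{thm:gauss-upper}
Under Gaussian noise, for every data set in every dimension, a $\Delta$-NPMLE can be computed in time
\[
(n/\Delta)^{C\log\log(n/\Delta)}\cdot\poly,
\]
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
One trial runs the recursion of Lemma~\ref{lem:halving} for $J=\lceil13+6\log_2R\rceil$ steps and applies Proposition~\ref{prop:refine} to $u_J$.
It takes time $\lambda^{O(\lambda)}\cdot\poly$ and succeeds with probability at least $(e^{-16R^2}/4)^J=\lambda^{-O(\lambda)}$.
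Keeping the best of $\lambda^{O(\lambda)}$ trials makes all the calls in Proposition~\ref{prop:outer} succeed with probability at least $2/3$.
Finally, $\lambda^\lambda=(n/\eta)^{\log\log(n/\eta)}$.
\end{proof}

\section{Lower bounds on the running time}\label{sec:lower}

\subsection{Gaussian noise}

The factor $\log\log n$ has a simple source.
In dimension $d\asymp\log n$, oscillations of frequency $\sqrt d$ survive Gaussian smoothing with amplitude $n^{-O(1)}$.
Each coordinate of an atom can therefore carry order $\log d$ bits.
The next lemma, proved in Appendix~\ref{app:lower}, uses these bits to store a graph coloring.

\begin{lemma}[Encoding a coloring]\label{lem:trig}
Given a graph on $m$ vertices, with $m$ large, one can construct in polynomial time a dimension $d\asymp m/\log m$ and a real trigonometric polynomial $h$ on $\R^d$ with $|h|\le d^3e^d$.
The function $H(\theta):=\E h(\theta+Z)$, where $Z\sim N(0,I_d)$, satisfies $H(0)=0$ and the following.
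\begin{enumerate}
\item[(i)] If the graph is not 3-colorable, then $H\le0$ on $\R^d$.
\item[(ii)] If it is 3-colorable, then $H(\theta_1)=1$ for some $\theta_1\in[-\pi,\pi]^d$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Optimality under Gaussian noise]\label{thm:gauss-lower}
Assume ETH.
There is a $c>0$ such that no algorithm finds an $n^{-1/10}$-NPMLE under Gaussian noise in time $n^{c\log\log n}\cdot\poly$, even when $d\le\log n$.
\end{theorem}

\begin{proof}
Under ETH, deciding 3-colorability on $m$ vertices requires time $2^{\Omega(m)}$~\cite{IPZ}.
Take $d$ and $h$ from Lemma~\ref{lem:trig}, and let $\varphi$ be the standard Gaussian density.
For large $d$ we have $|e^{-2d}h|\le1/2$.
Since $H(0)=0$, the function $p:=\varphi\cdot(1+e^{-2d}h)$ is a probability density, and it can be sampled by rejection.
Draw $n:=\lceil e^{210d}\rceil$ independent points from $p$, and replace by $0$ each point of norm greater than $12\sqrt d$.
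Call the results $X_1,\dots,X_n$.

The gradient function at $g=\delta_0$ is
\[
D_{\delta_0}(\theta)=\frac1n\sum_{i=1}^nr_\theta(X_i),\qquad r_\theta(x):=e^{\langle\theta,x\rangle-\|\theta\|^2/2},
\]
and $\int r_\theta\,p=1+e^{-2d}H(\theta)$.
We control truncation and sampling in turn.
Gaussian concentration gives $\mathbb P\{\|\theta+Z\|>12\sqrt d\}\le e^{-(11-\pi)^2d/2}\le e^{-30d}$ whenever $\|\theta\|\le\pi\sqrt d$.
Using $p\le\frac32\varphi$ and $0\le r_\theta(0)\le1$, we obtain
\begin{align*}
\E r_\theta(X_1)&\le1+e^{-2d}H(\theta)+2e^{-30d}&&\text{for all }\theta\in\R^d,\\
\E r_\theta(X_1)&\ge1+e^{-2d}H(\theta)-2e^{-30d}&&\text{for }\theta\in[-\pi,\pi]^d.
\end{align*}
The Gaussian kernel is positive definite, so $r_\theta(x)=e^{\|x\|^2/2}\langle k_x,k_\theta\rangle$ for unit vectors $k_x$ in a Hilbert space.
Computing the variance of the average of the vectors $e^{\|X_i\|^2/2}k_{X_i}$ gives
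\[
\E\sup_\theta\big|D_{\delta_0}(\theta)-\E r_\theta(X_1)\big|^2\le e^{144d}/n\le e^{-66d}.
\]
Hence, with probability $1-o(1)$, the sampling error is at most $e^{-30d}$ for all $\theta$.
We work on this event.

If the graph is not 3-colorable, then $D_{\delta_0}\le1+3e^{-30d}$ everywhere, and Lemma~\ref{lem:gradient} gives
\[
L^*-L(\delta_0)\le3e^{-30d}.
\]
If it is 3-colorable, then $D_{\delta_0}(\theta_1)\ge1+e^{-2d}/2$.
Also $\E r_{\theta_1}(X_1)^2\le\frac32e^{\pi^2d}+1$, so $n^{-1}\sum_ir_{\theta_1}(X_i)^2\le e^{10d}$ with probability $1-o(1)$.
Lemma~\ref{lem:gradient} then gives
\[
L^*-L(\delta_0)\ge e^{-14d}/16.
\]
Rounding the coordinates to $O(d)$ bits preserves this gap, because $\|\nabla_xr_\theta(x)\|\le e^{O(d)}$ uniformly in $\theta$ when $\|x\|\le13\sqrt d$.

Since $n^{-1/10}\le e^{-21d}$, any $n^{-1/10}$-NPMLE $g$ decides colorability through the test $L(g)-L(\delta_0)>e^{-20d}$.
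The reduction takes time $2^{O(d)}=2^{o(m)}$, and $\log n\cdot\log\log n=O(d\log d)=O(m)$.
An algorithm as in the statement would decide colorability in time $2^{O(cm)+o(m)}$, which is impossible for small $c$.
\end{proof}

\begin{corollary}[Modes of Gaussian kernel density estimates]\label{cor:mode}
A point at which $\sum_{i=1}^ne^{-\|X_i-\theta\|^2/2}$ is at least $1-1/n$ times its maximum can be found in time $n^{O(\log\log n)}\cdot\poly$.
Under ETH, it cannot be found in time $n^{o(\log\log n)}\cdot\poly$.
\end{corollary}

\begin{proof}
The upper bound is the routine in the proof of Theorem~\ref{thm:gauss-upper}.
For the lower bound, the preceding proof separates the two values of $\max D_{\delta_0}$ by a factor $1+\Omega(e^{-2d})$.
The kernel sum $nD_{\delta_0}$ has coefficients $e^{\|X_i\|^2/2}\in[1,n]$.
Round them to multiples of $1/n$ and repeat points accordingly.
This gives an unweighted sum on between $n^2$ and $n^3$ points with a gap of the same order.
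\end{proof}

\subsection{Laplace noise}

Suppose that the data lie on the vertices of the box and that each coordinate is balanced.
Then every point of the box is a median, and the likelihood is decided by a quadratic form over the vertices.
This yields the following bounds, proved in Appendix~\ref{app:lower}.

\begin{theorem}[Optimality under Laplace noise]\label{thm:lap-lower}
For every fixed rational $\epsilon>0$, finding a $(1/n)$-NPMLE under Laplace noise is NP-hard under randomized reductions.
If Gap-ETH holds, there is a universal $c>0$ for which the following are true.
\begin{enumerate}
\item[(i)] For every fixed rational $\epsilon>0$, no algorithm finds a $\Delta$-NPMLE in time $e^{c\epsilon^2/\Delta}\cdot\poly$, and none finds a $(1/n)$-NPMLE in time $2^{cd}\cdot\poly$.
\item[(ii)] For every fixed $\Delta\le c$, with $\epsilon$ part of the input, no algorithm finds a $\Delta$-NPMLE in time $n^{c(\log n)/\Delta}\cdot\poly$.
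\end{enumerate}
\end{theorem}

Optimizing the weights on a given candidate set takes polynomial time.
So, under Gap-ETH, the product grid of~\cite{XJR} cannot be replaced by any candidate set constructible in time $2^{o(d)}\cdot\poly$.

\section{Hardness under the sampling model}\label{sec:average}

A worst-case bound leaves open the possibility that the NPMLE is easy to compute when the model is correct.
We now rule this out for Laplace noise.
In this section $X_1,\dots,X_n$ are i.i.d.\ from $m_{g_0}$, and an algorithm may read polynomially many of their digits.
Omitted proofs are in Appendix~\ref{app:average}.

We first record that the statistical problem has no curse of dimensionality in Kullback--Leibler loss.
The argument is the symmetrization and contraction method of~\cite{RPM}.

\begin{proposition}[Dimension-free risk]\label{prop:risk}
Under Laplace noise, there is a random variable $W\ge0$ with $\E W\le2e^\epsilon/\sqrt n$ such that every $\Delta$-NPMLE $g$ satisfies $\KL(m_{g_0}\|m_g)\le\Delta+W$.
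\end{proposition}

A private release depends on only a few coordinates of its record.
We will hide the solution of a hard problem in $g_0$ so that any few coordinates can be simulated without knowing that solution.

\begin{lemma}[Locally simulable records]\label{lem:encoding}
From a system of quadratic equations over $\mathbb F_2$ of description length $k$, one can construct in polynomial time a list of constraints on $d\le k^{O(1)}$ bits, each involving at most six bits, with the following properties.
\begin{enumerate}
\item[(i)] If the system has no solution, every assignment violates a constraint.
\item[(ii)] If it has a solution, there is a distribution on satisfying assignments whose marginal on any given set of at most $k$ bits can be sampled in polynomial time from the system alone.
\end{enumerate}
\end{lemma}

\begin{theorem}[No efficient estimator attains a polynomial rate]\label{thm:average}
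Fix a rational $\epsilon>0$ and constants $C,\alpha>0$.
Suppose that a polynomial-time algorithm, for all $n$, $d$ and $g_0\in\mathcal P([-a,a]^d)$, outputs a finitely supported $g\in\mathcal P([-a,a]^d)$ with
\[
\KL(m_{g_0}\|m_g)\le Cd^Cn^{-\alpha}
\]
with probability at least $2/3$.
Then $\mathrm{NP}=\mathrm{RP}$.
The same conclusion holds if the algorithm instead outputs an $n^{-\alpha}$-NPMLE with probability at least $3/4$.
\end{theorem}

\begin{proof}
The second claim follows from the first by Proposition~\ref{prop:risk} and Markov's inequality.
For the first, we decide solvability of quadratic equations over $\mathbb F_2$, which is NP-complete.
Apply Lemma~\ref{lem:encoding} and identify bits with $\pm a$.
If the system is solvable, let $g_0$ be the distribution in part (ii).

\emph{Simulating the sample.}
Since $|x\mp a|\le|x|+a$, the density of one released coordinate can be written as
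\[
\tfrac12e^{-|x\mp a|}=e^{-a}\cdot\tfrac12e^{-|x|}+(1-e^{-a})f_\pm(x)
\]
for explicit densities $f_\pm$.
To generate a release, mark each coordinate independently with probability $1-e^{-a}\le\epsilon/(2d)$.
Draw the unmarked coordinates from $\mathrm{Lap}(0,1)$.
For the marked ones, sample the bits of the record by Lemma~\ref{lem:encoding}(ii), and then draw from $f_\pm$.
More than $k$ coordinates are marked with probability at most $(\epsilon/2)^k/k!$, and in that case we reject.
For a solvable system and any $n=k^{O(1)}$, the simulated sample is therefore within $o(1)$ in total variation of an i.i.d.\ sample from $m_{g_0}$.

\emph{Testing the output.}
Let $V$ be the multilinear polynomial of degree at most six that counts violated constraints on $\{-1,1\}^d$.
Define
\[
T(x):=V\Big(\frac{\operatorname{sign}(x)}{1-e^{-a}}\Big),\qquad
w(\theta)_j:=\frac{\operatorname{sign}(\theta_j)(1-e^{-|\theta_j|})}{1-e^{-a}}\in[-1,1],
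\]
with signs taken coordinatewise. Then $\|T\|_\infty\le k^{O(1)}$.
Given $\theta$, the coordinates of a release are independent and their signs have means $(1-e^{-a})w(\theta)_j$. Hence
\[
\int T\,m_g=\int V(w(\theta))\,g(\mrd\theta).
\]
Run the algorithm on the simulated sample, and accept if this quantity is below $1/2$.

If the system is unsolvable, then $V\ge1$ on the vertices and hence on all of $[-1,1]^d$, so we never accept.
If it is solvable, then $\int T\,m_{g_0}=0$.
Pinsker's inequality gives $\int T\,m_g\le\|T\|_\infty(2Cd^Cn^{-\alpha})^{1/2}$ with probability at least $2/3-o(1)$.
This is below $1/4$ for a suitable $n=k^{O(1)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The exponential candidate set noted in~\cite{XJR} reflects a real obstruction.
The multivariate Laplace NPMLE is intractable at every privacy level, even on correctly specified data, although a fixed tolerance per observation can be reached in quasi-polynomial time.
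Under Gaussian noise the exponential cost can be avoided, and under ETH the complexity is $n^{\Theta(\log\log n)}$.
Since $-L^*$ is the Lagrangian form of the rate--distortion function of the empirical distribution~\cite{Rose}, the worst-case bounds also apply to that quantity under absolute and squared error.

Our constants are large, and we do not propose the algorithms as practical solvers.
The Gaussian algorithm assumes a common covariance and an unconstrained mixing distribution, because Lemma~\ref{lem:local} needs the observations to be admissible atoms.
Theorem~\ref{thm:average} concerns estimators that output a mixing distribution, and does not restrict those that answer individual queries.

Two questions seem natural.
Theorem~\ref{thm:gauss-lower} uses an inverse polynomial tolerance, so the exact Gaussian complexity at fixed $\Delta$ is open.
It would also be useful to know which structural assumptions on $g_0$ make likelihood methods for multivariate Laplace releases efficient.

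\appendix

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

We use the following result of Renegar~\cite{Renegar}.
Consider $l$ polynomial inequalities of degree at most $M\ge2$ in $k$ real variables, with integer coefficients of $B$ bits.
Whether they have a common solution can be decided in $(lM)^{O(k)}B^{O(1)}$ bit operations.

This allows us to maximize a rational polynomial over a ball.
Bisect first on the value and then on each coordinate, which adds $2k$ linear inequalities.
A point within $2^{-M}$ of the maximum value is found in time $(kM)^{O(k)}$ times a polynomial in the input length.

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
Translate so that $u=0$, which gives $\|X_i\|\le R$.
Rescale so that $D(0)=1$, and put $q:=p^0$. Then
\[
D(\theta)=e^{-\theta\cdot\theta/2}\sum_iq_ie^{\theta\cdot X_i},\qquad
\mu(\theta):=\widehat\theta(p^\theta)=\frac{\sum_iq_iX_ie^{\theta\cdot X_i}}{\sum_iq_ie^{\theta\cdot X_i}},
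\]
and $\mu(\theta^*)=\theta^*$.
Extend both formulas to $\theta\in\mathbb C^d$ using the bilinear dot product.
Set
\[
\tau:=2^{-10}R^{-3},\qquad s:=\tau/(4R),\qquad M:=\lceil\log_2(12/\eta)\rceil .
\]
The hypothesis on $u$ reads $\|\theta^*\|\le\tau/(8R^2)$.

\emph{Step 1: the derivative of $\mu$ is nearly constant.}
If $\|\theta\|\le1/(4R)$, then $|e^{\theta\cdot X_i}-1|\le0.3$.
On this complex ball $\mu$ is therefore holomorphic, with $\|\mu\|\le2R$, and $|D|\le2$.
Cauchy's estimate gives $\|\mu'(\theta)\|\le16R^2$ in operator norm for $\|\theta\|\le1/(8R)$.
The Schwarz lemma along complex lines then gives $\|\mu'(\theta)-\mu'(0)\|\le256R^3\|\theta\|$.
This is at most $1/4$ when $\|\theta\|\le\tau$.

\emph{Step 2: a contraction with few parameters.}
The matrix $\Sigma:=\mu'(0)$ is the covariance of the $X_i$ under $q$, and has trace at most $R^2$.
Keeping its eigenvalues above $1/4$ yields $U\in\R^{d\times k}$ with
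\[
k\le4R^2,\qquad\|U\|\le R,\qquad\|\Sigma-UU^\top\|\le1/4.
\]
For $v\in\mathbb C^k$, define
\[
T_v(\theta):=\mu(\theta)-UU^\top\theta+Uv .
\]
By Step 1, $T_v$ is $\frac12$-Lipschitz on the complex ball $\|\theta\|\le\tau$.
The real vector $v^*:=U^\top\theta^*$ satisfies $\|v^*\|\le s/2$ and $T_{v^*}(\theta^*)=\theta^*$.
Consequently,
\[
\|\mu(0)\|=\|T_{v^*}(0)-Uv^*\|\le(\tfrac32+R^2)\|\theta^*\|\le\tau/4 .
\]
The algorithm checks that $\|\mu(0)\|\le\tau/4$, and returns $u$ if the check fails.
Otherwise, for $\|v\|\le s$ and $\|\theta\|\le\tau$,
\[
\|T_v(\theta)\|\le\tau/2+\|\mu(0)\|+Rs\le\tau .
\]
Let $\vartheta(v)$ be the result of applying $T_v$ to the origin $M$ times.
Then $\vartheta$ is holomorphic on $\|v\|<s$, has norm at most $\tau$, and is real for real $v$.
By contraction, $\|\vartheta(v^*)-\theta^*\|\le2^{-M}$.

\emph{Step 3: reduction to a polynomial.}
Let $G(v):=D(\vartheta(v))$, so that $|G|\le2$ on $\|v\|<s$.
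Let $G_M$ be its Taylor polynomial of total degree $M$ at the origin.
On $\|v\|\le s/2$, Cauchy's estimate bounds the homogeneous part of degree $j$ by $2^{1-j}$.
Hence $|G-G_M|\le2^{1-M}$ there.

Since $\sum_ip_i^*X_i=\theta^*$, Jensen's inequality gives, for real $\theta$,
\[
\frac{D(\theta)}{D(\theta^*)}=\sum_ip_i^*e^{(\theta-\theta^*)\cdot(X_i-\theta^*)-\|\theta-\theta^*\|^2/2}\ge e^{-\|\theta-\theta^*\|^2/2}.
\]
In particular $G(v^*)\ge(1-2^{-M})D(\theta^*)$.
Find $\widehat v$ that maximizes $G_M$ within $2^{-M}$ over the real ball $\|v\|\le s/2$, and return $\vartheta(\widehat v)$.
As $D(\theta^*)\ge D(0)=1$,
\[
D(\vartheta(\widehat v))\ge G(v^*)-5\cdot2^{-M}\ge(1-6\cdot2^{-M})D(\theta^*)\ge e^{-\eta}D(\theta^*).
\]

\emph{Step 4: running time.}
Both $k$ and $M$ are $O(\lambda)$.
A power series in $k$ variables truncated at degree $M$ has $\binom{k+M}{k}\le2^{k+M}\le\poly$ coefficients.
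The function $G$ is built from polynomially many sums, products, exponentials and reciprocals, and each series to be inverted has constant term in $[0.7,1.3]$.
Arithmetic on truncated series thus computes $G_M$ in polynomial time.
Maximizing it takes time $(kM)^{O(k)}\cdot\poly=\lambda^{O(\lambda)}\cdot\poly$.
\end{proof}

\paragraph{Finite precision.}
In Proposition~\ref{prop:outer} we always have $L(g)\ge-\log n$, so the coefficients of $D_g$ lie in $[1/n,n^n]$.
Apart from the polynomial maximization, which is run exactly on rounded coefficients, each trial uses polynomially many elementary operations and at most one symmetric eigendecomposition.
After localization, and after discarding Gaussian draws beyond a large polynomial bound, all intermediate quantities and reciprocals of divisors are at most $2^{\poly}$.

Two steps are not continuous in their inputs, and neither causes a problem.
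Lemma~\ref{lem:mstep} holds for every weight vector, so the median may be computed exactly from rounded weights.
From the eigendecomposition we need only approximate versions of the three bounds on $U$.
Polynomially many bits therefore suffice, after an adjustment of constants.

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:trig}]
Put $s:=\lfloor\frac14\log_3m\rfloor$, $d:=\lceil m/s\rceil$ and $Q:=3^s+1$.
For large $m$ we have $Q^2\le d$.
After adding isolated vertices, divide the graph into $d$ blocks of $s$ vertices.
Each block receives a label in $\{0,\dots,Q-1\}$.
The label $0$ means blank, and the others enumerate the colorings of the block.

For $j<l$, set $V_{jl}(\alpha,\beta)=0$ if both labels are blank, or if neither is blank and together they properly color the subgraph on blocks $j$ and $l$.
Set $V_{jl}(\alpha,\beta)=1$ otherwise.
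For a labeling $z$, let
\[
\Phi(z):=\mathbf 1\{z_1\ne0\}-\sum_{j<l}V_{jl}(z_j,z_l).
\]
Then $\Phi(0)=0$.
Moreover, $\Phi(z)=1$ if $z$ is a proper coloring, and $\Phi(z)\le0$ for all other $z$.

We interpolate $\Phi$ with the Fej\'er kernels
\[
F_\alpha(t):=\Big|\frac1Q\sum_{k=0}^{Q-1}e^{ik(t-2\pi\alpha/Q)}\Big|^2,\qquad\alpha=0,\dots,Q-1.
\]
They are nonnegative, they sum to one, and $F_\alpha(2\pi\beta/Q)=\mathbf 1\{\alpha=\beta\}$.
Each has degree less than $Q$, and the absolute values of its Fourier coefficients sum to one.
Define
\[
H(\theta):=\sum_z\Phi(z)\prod_{j=1}^dF_{z_j}(\theta_j)
=1-F_0(\theta_1)-\sum_{j<l}\sum_{\alpha,\beta}V_{jl}(\alpha,\beta)F_\alpha(\theta_j)F_\beta(\theta_l),
\]
where in this display $\theta_j$ is the $j$th coordinate of $\theta$.
Every value of $H$ is an average of values of $\Phi$, and $H(2\pi z/Q)=\Phi(z)$.
Together with periodicity, this gives $H(0)=0$, (i) and (ii).

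Write $H(\theta)=\sum_\omega H_\omega e^{i\omega\cdot\theta}$.
There are polynomially many terms, and $\sum_\omega|H_\omega|\le2+\binom d2Q^2\le d^3$.
Each frequency has at most two nonzero coordinates, so $\|\omega\|^2\le2Q^2\le2d$.
The real function
\[
h(x):=\sum_\omega H_\omega e^{\|\omega\|^2/2}e^{i\omega\cdot x}
\]
satisfies $\E h(\theta+Z)=H(\theta)$ and $|h|\le d^3e^d$.
\end{proof}

For the Laplace bound we use gap Max-Cut on graphs of bounded degree.
An instance consists of a multigraph on $d$ vertices, whose edge set $E$ is partitioned into $K$ matchings, and an integer $t$.
The task is to distinguish maximum cut at least $t$ from maximum cut at most $t-\kappa d$.
For suitable constants $K$ and $\kappa\in(0,1)$, this is NP-hard by the PCP theorem~\cite{ALMSS} and the reductions of~\cite{PY}.
Those reductions have linear size, so under Gap-ETH the task requires time $2^{\Omega(d)}$.

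\begin{proof}[Proof of Theorem~\ref{thm:lap-lower}]
Put $\beta:=\kappa/(4K)$ and $v:=a^2d=\epsilon^2/(4d)$, and suppose that $v\le\beta$.

\emph{The data.}
Generate $S\in\{-1,1\}^d$ as follows.
Choose one of the $K$ matchings uniformly.
Assign independent fair signs to the vertices, except that the two ends of each edge of this matching receive opposite signs.
Let $S_1,\dots,S_n$ be independent copies of $S$, and set $X_i:=aS_i$.
For $\theta$ in the box, $\|X_i-\theta\|_1=\epsilon/2-\langle S_i,\theta\rangle$.
Take $g=\frac12(\delta_{az}+\delta_{-az})$ for a lower bound, and use Jensen's inequality and convexity in $\theta$ for an upper bound.
This gives
\begin{equation}\label{eq:sandwich}
\max_z\frac1n\sum_i\log\cosh(a\langle S_i,z\rangle)\le L^*+\frac\epsilon2\le\log\max_z\frac1n\sum_ie^{a\langle S_i,z\rangle},
\end{equation}
where $z$ ranges over $\{-1,1\}^d$.

\emph{Both bounds measure the cut.}
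Fix $z$ and let $Y:=a\langle S,z\rangle$.
Given the matching $M$, the variable $Y$ is a Rademacher sum with variance
\[
v_M=a^2\{d-2|M|+4\,\mathrm{cut}_M(z)\}\le2v,
\]
where $\mathrm{cut}_M(z)$ counts the edges of $M$ cut by $z$.
Hence $\frac12\E Y^2=A(\mathrm{cut}(z))$, with
\[
A(x):=\frac{a^2}2\Big(d+\frac{4x-2|E|}K\Big).
\]
We have $\E(e^Y\mid M)\le e^{v_M/2}\le1+v_M/2+v^2$ and $\E(Y^4\mid M)\le3v_M^2\le12v^2$.
Since $\log\cosh y\ge y^2/2-y^4/12$, it follows that
\[
\E e^Y\le1+A(\mathrm{cut}(z))+v^2,\qquad\E\log\cosh Y\ge A(\mathrm{cut}(z))-v^2.
\]
Both $e^Y$ and $\log\cosh Y$ take values in $[0,e^{\epsilon/2}]$.
Suppose that
\begin{equation}\label{eq:sample}
n\ge C_0e^\epsilon d/v^2
\end{equation}
for a large constant $C_0$.
By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all $2^{d+1}$ averages in~\eqref{eq:sandwich} are within $\beta v$ of their means.
Now $v^2\le\beta v$ and $A(t)-A(t-\kappa d)=8\beta v$. Therefore
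\[
L^*+\frac\epsilon2\ge A(t)-2\beta v\qquad\text{or}\qquad L^*+\frac\epsilon2\le A(t)-6\beta v,
\]
according as the maximum cut is at least $t$ or at most $t-\kappa d$.
Any $\Delta$-NPMLE with $\Delta\le\beta v$ distinguishes the two cases.

\emph{Fixed $\epsilon$.}
For large $d$ we have $v\le\beta$.
Take $\Delta=\beta v$ and the least $n$ satisfying~\eqref{eq:sample}.
Then $n\asymp d^3$, $1/n\le\Delta$ and $\epsilon^2/\Delta=4d/\beta$.
This proves NP-hardness and (i).

\emph{Fixed $\Delta\le\beta^2/4$.}
Take $\epsilon=\lceil(4d\Delta/\beta)^{1/2}\rceil$ and $n=\lceil e^{2\epsilon}\rceil=2^{o(d)}$.
For large $d$ we have $\Delta/\beta\le v\le4\Delta/\beta\le\beta$, and~\eqref{eq:sample} holds.
Finally, $(\log n)^2/\Delta\le5\epsilon^2/\Delta\le80d/\beta$, which proves (ii).
\end{proof}

\section{Proofs for Section~\ref{sec:average}}\label{app:average}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
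Let $P$ be the law of a release and $P_n$ the empirical distribution of the sample.
Put $W:=\sup_g(P_n-P)\log(m_g/m_{g_0})\ge0$.
A $\Delta$-NPMLE satisfies $P_n\log(m_g/m_{g_0})\ge-\Delta$, and hence $\KL(m_{g_0}\|m_g)\le\Delta+W$.

The ratios $r_g:=m_g/m_{\delta_0}$ are at least $e^{-\epsilon/2}$, and the logarithm is $e^{\epsilon/2}$-Lipschitz on that range.
Let $\sigma_i$ be independent fair signs.
Symmetrization and the contraction inequality~\cite{LT} give
\[
\E W\le2e^{\epsilon/2}\,\E\sup_g\frac1n\sum_i\sigma_ir_g(X_i).
\]
The Laplace kernel is positive definite, so $e^{-\|x-\theta\|_1}=\langle k_x,k_\theta\rangle$ for unit vectors $k_x$ in a Hilbert space.
By~\eqref{eq:projection},
\[
r_g(x)=\Big\langle e^{\|\Pi x\|_1}k_{\Pi x},\int k_\theta\,g(\mrd\theta)\Big\rangle,\qquad\|\Pi x\|_1\le\epsilon/2 .
\]
The expected supremum is therefore at most $\E\|n^{-1}\sum_i\sigma_ie^{\|\Pi X_i\|_1}k_{\Pi X_i}\|\le e^{\epsilon/2}/\sqrt n$.
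\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encoding}]
All sums are over $\mathbb F_2$.
We use one elementary fact about a connected graph with a prescribed value at each vertex.
There exist edge bits whose sum at every vertex equals its value if and only if the values sum to zero.
Necessity holds because each edge is counted twice, and sufficiency follows by solving along a spanning tree.

\emph{Construction.}
Replace each unknown by a sum of $3k^2+1$ new bits, called its shares.
After expansion, each equation states that a sum of polynomially many monomials vanishes, where a monomial is a constant, a share or a product of two shares.
For each equation, take a separate square grid graph of polynomial size with more than $k$ rows.
Place the monomials on distinct vertices, and place zero on the remaining vertices.
Introduce one bit for each edge.
The constraint at a vertex says that its incident edge bits sum to its monomial, and it involves at most six bits.
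Summing the constraints of a grid recovers its equation, which proves (i).

\emph{The distribution.}
Fix a solution.
Independently for each unknown, draw its shares uniformly subject to their sum.
Then, independently for each grid, draw the edge bits uniformly from the affine space of solutions of its constraints, which is nonempty by the fact above.
Any $3k^2$ shares are independent fair bits, whatever the solution is.

\emph{Sampling a marginal.}
Let at most $k$ bits be requested, and let $F$ be the set of requested edges in one grid.
Given the shares, the bits on $F$ are uniform among the assignments that extend to a solution.
By the fact above, an assignment extends exactly when each component $C$ of the grid with $F$ deleted satisfies
\begin{equation}\label{eq:parity}
\sum_{e\in F:\ e\text{ has exactly one end in }C}\mathrm{bit}(e)=\sum_{x\in C}\mathrm{monomial}(x).
\end{equation}
These conditions add up to $0=0$, so any one of them may be omitted.

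Deleting $F$ damages at most $|F|$ rows and at most $|F|$ columns, and so leaves at least one row and one column intact.
All intact rows and columns lie in a single component, whose condition we omit.
Every other vertex lies in both a damaged row and a damaged column.
The remaining conditions thus involve at most $|F|^2$ monomials.

Over all grids, and including the requested shares, at most $2k^2+k\le3k^2$ shares are involved.
Draw them as independent fair bits.
Then draw the requested edge bits uniformly from the solutions of the remaining conditions~\eqref{eq:parity}, by Gaussian elimination.
This samples the required marginal without using the solution, and proves (ii).
\end{proof}

\end{document}
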